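# THE LIMITS OF TOTAL CONVERGENCE IN MULTIPLIER METHODS WITH STEP SIZE LIMITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and Tits proposed to make the whole sequence of a multiplier method converge by solving each subproblem with a warm-started descent method whose step bound tends to zero. We determine the penalties for which this device works under their assumptions.

When the penalties $c_i$ increase to infinity, it works for all problems and all bounded multiplier sequences if and only if $c_{i+1}/c_i^2\to0$. The bound is sharp even for Newton's method. With quadratic growth, a large initial penalty, and small tolerances and step bounds, the method of multipliers alternates between two strong local minimizers of a polynomial problem, from an open set of starting points.

When the penalty is arrested, the device works above a critical penalty attached to the minimizer, and it can fail at or below that value. In particular, the main convergence theorem of Polak and Tits is false as stated, although for each problem its conclusion holds for all but countably many initial penalties. One additional test removes the exception.

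**Key Words:** nonlinear programming, multiplier methods, total convergence, penalty growth, penalty limitation, counterexamples

## 1. Introduction

The multiplier method of Hestenes [H1] and Powell [P3] has a global theory, which concerns accumulation points, and a local theory, which gives rates of convergence and bounds on the penalty [B1]. To pass from the first to the second, one must know that the iterates stay near a single solution. This is often assumed [B3, C1, D1] or imposed through a localization condition on the subproblem solutions [F1]. For methods with proximal terms or linearized subproblems, it can be deduced from a Łojasiewicz inequality [B4, L1]. The examples in [C1, K1] show what can go wrong when the subproblem solutions may be selected freely.

Polak and Tits [P2] proposed a way to force convergence of the whole sequence, which they called *total convergence*, without altering the subproblems. Each subproblem is started at the preceding iterate and solved by descent steps of length at most $\rho_i$, with $\rho_i\to0$. Their Proposition 1 shows that a strong local minimizer which is an accumulation point is then the limit, provided that $c_i\to\infty$ with bounded ratios $c_{i+1}/c_i$. Their Theorem 2 asserts total convergence also when their test arrests the penalty. (All numbering refers to the 1979 memorandum; we have not compared it with the journal version.)

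We find the exact range of both statements, as follows.

(i) The bound on $c_{i+1}/c_i$ can be relaxed to $c_{i+1}/c_i^2\to0$, and no further (Theorem 1).

(ii) Neither the Hestenes–Powell update nor Newton's method allows quadratic growth. This applies to the inner algorithm of [P2] itself (Theorem 2).

(iii) Proposition 2, Theorem 2(ii) and Corollary 2 of [P2] are false as stated. We give polynomial counterexamples for inner methods that meet the requirements of [P2]. For rapidly decreasing tolerances, we also give one for its specific inner algorithm (Theorem 3).

(iv) With a second order stopping rule, this failure requires the final penalty to equal one critical value. A curvature test excludes it. The corrected method allows any subquadratic growth law and does not need summable tolerances (Theorem 4).

Two observations underlie the proofs. First, the constraint violation at $x_i$ is generally of order $1/c_i$, so raising the penalty lifts the augmented Lagrangian at $x_i$ by about $c_{i+1}/c_i^2$. Unless this quantity vanishes, it may exceed the barrier between two minimizers, and short Newton steps can carry the iterate across. Second, with a fixed penalty, two strong local minimizers may be joined by a level path of the augmented Lagrangian through *infeasible* points. The penalty test sees only the ends of that path.

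Our positive results refine the level set argument of [P2], which goes back to [P1]; see also the capture theorem in [B2]. Subquadratic restrictions on the penalty occur in [G1, D2] for another purpose, namely to make extrapolated Newton steps succeed. The description of Newton trajectories used in Appendix 1 is classical [B5]. We know of no earlier necessary condition for the device of [P2], and of no earlier counterexample to its Theorem 2.

## 2. A Bound on Penalty Growth for Total Convergence

Consider the problem
$$\min\{f(x)\mid g(x)\le0,\ h(x)=0\},\qquad x\in\mathbb R^n. \tag{1}$$
Write $\omega=(\lambda,\psi)$, $L(x,\omega)=f(x)+\langle\lambda,g(x)\rangle+\langle\psi,h(x)\rangle$ and $J(x)=\{j\mid g^j(x)\ge0\}$. Gradients and Hessians are taken in $x$.

At a Kuhn–Tucker point $\hat x$ with multiplier $\hat\omega$, let $G$ collect $h$ and the $g^j$ with $j\in J(\hat x)$. We call $\hat x$ a *strong local minimizer* if $\hat\lambda^j>0$ for $j\in J(\hat x)$ and $\nabla^2L(\hat x,\hat\omega)$ is positive definite on $\ker G'(\hat x)$. The following hypotheses are those of [P2].

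**Assumption 1:** The second derivatives of $f,g,h$ exist and are locally Lipschitz.

**Assumption 2:** (i) At no point $x$ does a nontrivial combination of the $\nabla h^k(x)$ and the $\nabla g^j(x)$, $j\in J(x)$, with nonnegative coefficients on the latter, vanish. (ii) At Kuhn–Tucker points these gradients are linearly independent.

**Assumption 3:** A Kuhn–Tucker point at which $\nabla^2L$ is positive semidefinite on $\ker G'$ is a strong local minimizer.

The updated multiplier and the augmented Lagrangian are
$$\omega^+(x,\omega,c)=\big((\lambda+cg(x))_+,\ \psi+ch(x)\big),\qquad F(x,\omega,c)=f(x)+\frac{\|\omega^+\|^2-\|\omega\|^2}{2c}. \tag{2}$$
Throughout, $\gamma_i,\rho_i,\mu_i$ are positive and tend to zero. Given $(x_i,\omega_i,c_i)$, put $F_i=F(\cdot,\omega_i,c_i)$ and $\tilde\omega_i=\omega^+(x_i,\omega_i,c_i)$. Then
$$\nabla F_i(x_i)=\nabla L(x_i,\tilde\omega_i),\qquad \frac{\tilde\omega_i-\omega_i}{c_i}=\big(\max\{g(x_i),-\lambda_i/c_i\},\ h(x_i)\big). \tag{3}$$
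The smeared Hessian of [P2] is
$$H_i=\nabla^2L(x_i,\tilde\omega_i)+c_ih'(x_i)^Th'(x_i)+c_i\sum_{j\in I_i}\nabla g^j(x_i)\nabla g^j(x_i)^T,$$
where $I_i=\{j\mid g^j(x_i)\ge-\lambda_i^j/c_i-\mu_i\}$. Without inequality constraints, $H_i=\nabla^2F_i(x_i)$.

**Definition 1:** A *run* consists of a point $x_{-1}$ and a sequence $(x_i,\omega_i,c_i)_{i\ge0}$, with $\omega_i$ bounded and $c_i>0$ nondecreasing, such that
$$\|\nabla F_i(x_i)\|\le\gamma_i \tag{4a}$$
and such that $x_{i-1}$ is joined to $x_i$ by a chain $x_{i-1}=z_0,\dots,z_k=x_i$, $k\ge0$, with
$$\|z_{j+1}-z_j\|\le\rho_i,\qquad F_i(z_{j+1})<F_i(z_j). \tag{4b}$$
The run is of *second order* if also
$$H_i\succeq-2\mu_iI. \tag{4c}$$

The inner algorithm of [P2], called Algorithm A1 there, satisfies (4b) and stops when (4a) and (4c) hold. Any continuous path along which $F_i$ strictly decreases can be subdivided into a chain (4b).

**Definition 2:** For a strong local minimizer $\hat x$, let $\hat H(c)=\nabla^2L(\hat x,\hat\omega)+cG'(\hat x)^TG'(\hat x)$. The *critical penalty* of $\hat x$ is
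$$\bar c(\hat x)=\inf\{c\ge0\mid\hat H(c)\succ0\}.$$

This number is finite because $\nabla^2L$ is positive definite on $\ker G'(\hat x)$. For the same reason, $\hat H(c)\succeq0$ implies $\hat H(c')\succ0$ for all $c'>c$, and hence $c\ge\bar c(\hat x)$. By strict complementarity, $F(\cdot,\hat\omega,c)$ is $C^2$ near $\hat x$, with gradient zero and Hessian $\hat H(c)$ at $\hat x$.

We also use two standard facts about a strong local minimizer under Assumption 2. The map $(\nabla L,G)$, as a function of $x$ and the active multipliers, has a nonsingular Jacobian there. Consequently $\hat x$ is an isolated Kuhn–Tucker point.

The first lemma is a version of Lemmas 3–5 of [P2].

**Lemma 1:** Let Assumptions 1 and 2 hold, and consider a run in which either $c_i\to\infty$ or $\tilde\omega_i-\omega_i\to0$. Suppose that $x_i\to\hat x$ along a subsequence $K$.

(i) The point $\hat x$ is a Kuhn–Tucker point. Along $K$ we have $\tilde\omega_i\to\hat\omega$ and $\|g(x_i)_+\|+\|h(x_i)\|=O(1/c_i)$, and eventually $\tilde\lambda_i^j=0$ for $j\notin J(\hat x)$.

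(ii) If Assumption 3 holds and the run is of second order, then $\hat x$ is a strong local minimizer and $I_i=J(\hat x)$ for large $i\in K$.

**Proof:** All limits are along $K$. We first show that $\tilde\omega_i$ is bounded. This is clear if $\tilde\omega_i-\omega_i\to0$. If $c_i\to\infty$, then eventually $\tilde\lambda_i^j=0$ for $j\notin J(\hat x)$. If $\tilde\omega_i$ were unbounded, dividing $\nabla L(x_i,\tilde\omega_i)\to0$ by $\|\tilde\omega_i\|$ along a subsequence would contradict Assumption 2(i).

The second vector in (3) is therefore $O(1/c_i)$, and it tends to zero in both cases. This gives the stated bound and the feasibility of $\hat x$. If $g^j(\hat x)<0$, it also gives $\lambda_i^j/c_i\to0$, so eventually $\tilde\lambda_i^j=0$ and $j\notin I_i$. Every accumulation point of $\tilde\omega_i$ is thus a Kuhn–Tucker multiplier, which is unique by Assumption 2(ii). This proves (i).

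Let $d\in\ker G'(\hat x)$. Since $G'(\hat x)$ has full row rank, there are $d_i\in\ker G'(x_i)$ with $d_i\to d$. As $I_i\subset J(\hat x)$, condition (4c) gives
$$\langle d_i,\nabla^2L(x_i,\tilde\omega_i)d_i\rangle\ge-2\mu_i\|d_i\|^2.$$
Passing to the limit and using Assumption 3, we find that $\hat x$ is a strong local minimizer. For $j\in J(\hat x)$ we then have $\tilde\lambda_i^j>0$ eventually, so $j\in I_i$. □

**Proposition 1:** Let Assumptions 1 and 2 hold, and let a strong local minimizer $\hat x$ be an accumulation point of a run. Then $x_i\to\hat x$ in each of the following cases:

(a) $c_i\to\infty$ and $c_{i+1}/c_i^2\to0$;

(b) $c_i=c>\bar c(\hat x)$ for large $i$, $\tilde\omega_i-\omega_i\to0$ and $\omega_{i+1}-\omega_i\to0$.

**Proof:** Choose a closed ball $B$ of radius $r$ about $\hat x$ containing no other Kuhn–Tucker point. In case (a), take it so small that $\hat x$ is the unique minimizer of $f$ on the feasible part of $B$. In case (b), take it so small that $\hat x$ is the unique minimizer of $F(\cdot,\hat\omega,c)$ on $B$. Put
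$$K=\{i\mid x_i\in B\},\qquad R=\{x\mid r/2\le\|x-\hat x\|\le r\}.$$
By Lemma 1, $x_i\to\hat x$ along $K$. We claim that
$$\limsup_{i\in K}F_{i+1}(x_i)\le f(\hat x)<\liminf_{i\in K}\ \min_RF_{i+1}. \tag{5}$$

In case (b), $\omega_{i+1}\to\hat\omega$ along $K$. Hence $F_{i+1}\to F(\cdot,\hat\omega,c)$ uniformly on $B$, and (5) follows.

In case (a), Lemma 1 gives $\|\omega^+(x_i,\omega_{i+1},c_{i+1})\|=O(c_{i+1}/c_i)$ along $K$. By (2),
$$F_{i+1}(x_i)\le f(x_i)+O(c_{i+1}/c_i^2),$$
which proves the first inequality. If the second failed, there would be points $w_i\in R$ with $w_i\to w$ and $\limsup F_{i+1}(w_i)\le f(\hat x)$ along a subsequence. By (2), we would have $f(w)\le f(\hat x)$ and $\|\omega^+(w_i,\omega_{i+1},c_{i+1})\|=O(\sqrt{c_{i+1}})$. Dividing the last relation by $c_{i+1}$ shows that $w$ is feasible, contrary to the choice of $B$.

For large $i\in K$ we have $\|x_i-\hat x\|<r/2$ and $\rho_{i+1}<r/2$. The chain leaving $x_i$ cannot enter $R$, by (5), and it cannot step over $R$. Hence $i+1\in K$, and by induction $K$ contains all large integers. □

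**Theorem 1:** Fix $\{\gamma_i\}$, $\{\rho_i\}$ and a nondecreasing sequence $c_i\to\infty$. The following statements are equivalent.

(a) $c_{i+1}/c_i^2\to0$.

(b) For every problem satisfying Assumptions 1–3, every run that has a strong local minimizer as an accumulation point converges to it.

Moreover, if $c_{i+1}\ge\kappa c_i^2$ for all $i$, where $\kappa>0$ and $c_0$ is large enough in terms of $\kappa$, then (b) fails even for runs with $\omega_{i+1}=\tilde\omega_i$.

**Proof:** Proposition 1 shows that (a) implies (b). Conversely, suppose that $c_{i+1}\ge\kappa c_i^2$ for infinitely many $i$. Put $m=13/\sqrt\kappa$ and $q(s)=(3s-s^3)/2$, and consider
$$f(s,y)=(s^2-1)^2-mq(s)y,\qquad h(s,y)=y.$$
The Kuhn–Tucker points are the strong local minimizers $(\pm1,0)$ and the origin, where the feasible curvature is negative. Thus Assumptions 1–3 hold. We can write $F=W(s)+cY^2/2$, where
$$W(s)=(s^2-1)^2-\frac{(mq(s)-\psi)^2}{2c},\qquad Y=y-\frac{mq(s)-\psi}{c}.$$
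Here $W'(\pm1)=0$. If $|\psi|\le m$ and $c$ is large, then $|W''|\le9$ on $[-1,1]$.

Take $\psi_i=0$ and $x_{-1}=x_0=(1,m/c_0)$. Suppose that $x_i=(s_i,y_i)$ is the stationary point of $F_i$ with $s_i=\pm1$ and $Y=0$. Let $Y_0$ be its $Y$-coordinate relative to $F_{i+1}$. Shrinking $Y$ leads by descent to the stationary point of $F_{i+1}$ with the same $s$.

If $c_{i+1}\ge\kappa c_i^2$ and $c_i$ is large, we can instead cross to $s=-s_i$. Indeed, $|Y_0|\ge m/(2c_i)$, so $c_{i+1}Y_0^2>36$. Along the path $s=s_i(1-2t)$, $Y=(1-t)Y_0$, we have $|W'(s)|\le18(1-t)$, and hence
$$\frac{d}{dt}F_{i+1}\le(36-c_{i+1}Y_0^2)(1-t)<0,\qquad0\le t<1.$$
Crossing at every such index gives a run that accumulates at both minimizers.

For the last assertion, start in the same way but update the multiplier, so that $\psi_{i+1}=ms_i$. Then $|Y_0|=|y_i|$, which equals $m/c_0$ initially and $2m/c_i$ after a crossing. A crossing is therefore possible at every iteration. □

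The paths in this proof were chosen freely, so a standard inner method might be expected to do better. The next theorem shows that Newton's method does not.

Call a run for an equality constrained problem *of Newton type* if $z_{j+1}-z_j$ is a positive multiple of $-\nabla^2F_i(z_j)^{-1}\nabla F_i(z_j)$ whenever $\nabla^2F_i(z_j)\succeq I$. At other points only (4b) is required. Runs produced by Algorithm A1 are of this type (see Appendix 2).

**Theorem 2:** Let $0<\kappa_1\le\kappa_2$. There exist polynomials $f,h:\mathbb R^3\to\mathbb R$ satisfying Assumptions 1–3, and $\varepsilon>0$, with the following property. Suppose that
$$c_0\ge1/\varepsilon,\qquad\kappa_1c_i^2\le c_{i+1}\le\kappa_2c_i^2,\qquad\gamma_i,\rho_i\le\varepsilon\quad\text{for all }i.$$
Then there is a nonempty open set of pairs $(x_{-1},\psi_0)$ such that, in every run of Newton type that starts there and uses $\psi_{i+1}=\psi_i+c_ih(x_i)$, the even and odd iterates converge to two different strong local minimizers.

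The proof is in Appendix 1. The subproblems in that example have bounded level sets, so Algorithm A1 terminates on each of them [P2, Theorem A2].

## 3. Total Convergence under Automatic Penalty Limitation

We now let a test decide when the penalty is raised. The following method is Algorithm 2 of [P2], with a more general growth law and one new test, (6b).

**Algorithm M**

**Data:** A compact set $S=S_\lambda\times S_\psi$ whose interior contains every Kuhn–Tucker multiplier; $x_{-1}\in\mathbb R^n$, $\omega_0\in S$, $c_0>0$.

**Parameters:** $\theta\in(0,1)$; the sequences $\gamma_i,\rho_i,\mu_i$; a continuous, strictly increasing function $\Phi$ on $(0,\infty)$ with $\Phi(c)>c$, and with $\Phi(c)/c^2\to0$ as $c\to\infty$.

**Step 0:** Set $i=0$ and $\xi_0=1$.

**Step 1:** Find $x_i$ satisfying (4a)–(4c).

**Step 2:** Take $\lambda_{i+1}=\tilde\lambda_i$ if this lies in $S_\lambda$, and $\lambda_{i+1}=\lambda_i$ otherwise. Treat $\psi$ in the same way.

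**Step 3:** Set $c_{i+1}=c_i$ if both
$$\|\tilde\omega_i-\omega_i\|^2\le\xi_i \tag{6a}$$
and
$$H_i\succeq c_i^{-1}I \tag{6b}$$
hold. Otherwise set $c_{i+1}=\Phi(c_i)$.

**Step 4:** Set $\xi_{i+1}=\theta\xi_i+\frac{1+\theta}{\theta}\gamma_{i+1}$, increase $i$ by one, and return to Step 1.

Note that $\xi_i\to0$, that $\xi_i\ge\theta^i$, and that $\xi_i\ge\gamma_i$ for $i\ge1$.

The method of [P2] omits (6b), uses an affine $\Phi$ and summable $\gamma_i$, and performs Step 1 by Algorithm A1. It also stops at an exact solution, which never occurs in the examples below. Theorem 2(ii) of [P2] states that if the penalty remains bounded and $\{x_i\}$ has an accumulation point, then $\{x_i\}$ converges. Corollary 2 of [P2] states the same without (4c), provided that all Kuhn–Tucker points in the upper limit of the sets $\{F_i\le F_i(x_{i-1})\}$ are strong local minimizers.

**Theorem 3:** Omit (6b), and fix $c_0>0$ and $\theta\in(0,1)$. In each setting below there are an equality constrained problem satisfying Assumptions 1–3 and an execution of Algorithm M in which the penalty is never raised, the multipliers converge, and $\{x_i\}$ has exactly two accumulation points. Both points are strong local minimizers.

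(i) The sequences $\gamma_i,\rho_i,\mu_i$ are arbitrary. The problem is polynomial, each $x_i$ is the unique global minimizer of $F_i$, and $H_i\succ0$. Both critical penalties equal $c_0$.

(ii) Step 1 is performed by Algorithm A1, with any values of its constants. The sequences satisfy $\gamma_i\le(\eta r^i)^3$ and $\rho_i\ge r^i$, where $0<r\le\min\{1/2,\sqrt\theta\}$, and $\eta>0$ is small enough in terms of $r$, $c_0$ and those constants. The problem depends on $\{\gamma_i\}$. Both critical penalties equal $c_0$.

(iii) Condition (4c) is dropped, and $\gamma_i,\rho_i$ are arbitrary. For any $\bar c>0$, one polynomial problem with critical penalties $\bar c$ serves for all $c_0<\bar c$. The additional hypothesis of [P2, Corollary 2] holds.

**Proof:** Let $S$ be the closed ball of radius 2, and write $c=c_0$. Part (ii) is proved in Appendix 2.

(i) Put $r=\sqrt\theta$, $b_1=\sqrt{(1-r)/c}$ and $b_2=\sqrt{(1+r)/c}$. For $x=(s,v,y,w)$, define
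$$h(x)=(v+s^2-1,\ b_1y,\ b_2w),$$
$$W(x)=\tfrac12\big(v^2+y^2+w^2+(sy-w)^2\big),\qquad f=W-\tfrac c2\|h\|^2.$$
The Jacobian of $h$ has full rank everywhere, and $f=(1-s^2)^2/2$ on the feasible curve. Hence $(\pm1,0,0,0)$ are strong local minimizers with multiplier zero. The only other Kuhn–Tucker point has $s=0$, multiplier $(-1,0,0)$, and negative feasible curvature. At the minimizers, $\hat H(c)=\nabla^2W$ is positive semidefinite and singular, so $c$ is critical.

For $i\ge-1$, put $y_i=\eta r^i$, $w_i=\eta(-r)^i$ and
$$x_i=((-1)^i,0,y_i,w_i),\qquad\psi_i=(0,-y_i/b_1,-w_i/b_2).$$
Up to a constant,
$$F_i=\tfrac12\big(v^2+(y-y_i)^2+(w-w_i)^2+(sy-w)^2\big).$$
Its unique global minimizer is $x_i$, and its Hessian there is positive definite because $y_i\ne0$.

Move $(y,w)$ along the segment from $(y_{i-1},w_{i-1})$ to $(y_i,w_i)$, keeping $v=0$ and $s=w/y$. This is a path of strict descent from $x_{i-1}$ to $x_i$. Finally,
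$$\psi_i+ch(x_i)=\psi_{i+1},\qquad c^2\|h(x_i)\|^2=2c\eta^2\theta^i.$$
For small $\eta>0$, every multiplier update is accepted and (6a) always holds.

(iii) Let $p(s)=(s^2-1)^2$, $f(s,y)=p(s)-\bar cy^2/2$ and $h(s,y)=y$. Take $\psi_i=0$, so that $F_i=p(s)-(\bar c-c)y^2/2$. Choose $s_i\in(0,1)$, increasing strictly to 1, with $|p'(s_i)|\le\gamma_i$. Put $x_i=((-1)^is_i,0)$ and $x_{-1}=x_0$. These points are feasible, so the multiplier remains zero and (6a) holds.

By symmetry it suffices to join $(-s_{i-1},0)$ to $(s_i,0)$. Let $l$ be the affine function that agrees with $p$ at the ends of $[-s_{i-1},s_i]$. On $[-s_{i-1},s_{i-1}]$ we have $l\le p$, and on $[s_{i-1},s_i]$ both functions strictly decrease. Hence $e=\min\{p,l\}$ strictly decreases on the whole interval. The path
$$y=\sqrt{2(p(s)-e(s))/(\bar c-c)}$$
has the required ends, and $F_i=e(s)$ along it.

The only Kuhn–Tucker point other than the strong local minimizers $(\pm1,0)$ is the origin. There $F_i=1$, whereas $F_i(x_{i-1})\to0$. This verifies the additional hypothesis. □

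The gap in [P2] lies between its Lemma 6 and its Proposition 2. That lemma confines only the nearly feasible points of a level set, while the inner iterates need not be nearly feasible. Part (i) shows that requiring $H_i\succ0$ would not close the gap. The test (6b) does close it.

**Theorem 4:** Let Assumptions 1–3 hold. Suppose that Algorithm M, with or without (6b), constructs an infinite sequence with an accumulation point $\hat x$.

(i) The point $\hat x$ is a strong local minimizer, and $c_i$ is eventually equal to a constant $c\ge\bar c(\hat x)$.

(ii) If $c>\bar c(\hat x)$, then $(x_i,\omega_i)\to(\hat x,\hat\omega)$.

(iii) With (6b), the inequality $c>\bar c(\hat x)$ always holds. Without (6b), it holds whenever $c_0$ lies outside a countable set depending only on the problem and $\Phi$.

**Proof:** (i) Suppose that the penalty is raised infinitely often. Then $c_i\to\infty$ and $c_{i+1}/c_i^2\to0$. By Lemma 1 and Proposition 1, $\hat x$ is a strong local minimizer, $x_i\to\hat x$ and $\tilde\omega_i\to\hat\omega$.

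For large $i$ it follows that $\omega_{i+1}=\tilde\omega_i$, that the inactive multipliers vanish, and that $\|G(x_i)\|=\|\omega_{i+1}-\omega_i\|/c_i$. Put $e_i=\|\omega_i-\hat\omega\|$. The inverse function theorem, applied to $(\nabla L,G)$, gives a constant $M$ with
$$e_{i+1}\le M\big(\gamma_i+(e_i+e_{i+1})/c_i\big).$$
Once $c_i\ge2M$, this implies $e_{i+1}^2\le8M^2(\gamma_i^2+e_i^2/c_i^2)$. Put $t_i=e_i^2/\xi_i$. Since $\xi_i\ge\gamma_i$ and $\xi_{i+1}\ge\theta\xi_i$,
$$\theta t_{i+1}\le e_{i+1}^2/\xi_i\le8M^2(\gamma_i+t_i/c_i^2).$$
Hence $t_i\to0$ and $e_{i+1}^2/\xi_i\to0$, so (6a) holds for all large $i$.

Now fix $c'>\bar c(\hat x)$. By Lemma 1(ii), for large $i$,
$$H_i\succeq\nabla^2L(x_i,\tilde\omega_i)+c'G'(x_i)^TG'(x_i),$$
and the right side tends to $\hat H(c')\succ0$. Thus (6b) also holds for all large $i$, which is a contradiction.

Therefore $c_i=c$ eventually, and (6a) gives $\tilde\omega_i-\omega_i\to0$. By Lemma 1, $\hat x$ is a strong local minimizer, and $H_i\to\hat H(c)$ along any subsequence on which $x_i\to\hat x$. Condition (4c) gives $\hat H(c)\succeq0$, so $c\ge\bar c(\hat x)$.

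(ii) Since $\|\omega_{i+1}-\omega_i\|\le\|\tilde\omega_i-\omega_i\|\to0$, Proposition 1(b) gives $x_i\to\hat x$. Lemma 1 then gives $\omega_i\to\hat\omega$.

(iii) With (6b), we have $\hat H(c)\succeq c^{-1}I$, so $c>\bar c(\hat x)$. In general, strong local minimizers are isolated, so there are only countably many critical penalties. The final penalty is the image of $c_0$ under an iterate of $\Phi$, and each iterate of $\Phi$ is injective. □

The restriction on $\Phi$ cannot be weakened to $\Phi(c)=O(c^2)$. To see this, take $\Phi(c)=\kappa c^2$ for large $c$ in the example of Theorem 2, with $S=[-2m,2m]$ in the notation of Appendix 1. There $|\psi_{i+1}-\psi_i|\ge m>1$, while $\xi_i\le1$ if the tolerances are small. The test (6a) then fails at every iteration, and the penalty diverges although the iterates are bounded.

## Conclusion

Step size limitation forces total convergence when the penalty diverges subquadratically, and when the test arrests it above the critical penalty of the minimizer. Neither boundary can be moved. At quadratic growth, failure occurs for Newton's method on an open set of starting points. At the critical penalty, failure is exceptional, but it invalidates the unconditional statement in [P2]. The remedy uses only the least eigenvalue of $H_i$, which Algorithm A1 already examines.

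Two restrictions remain. Theorem 2 treats bounded ratios $c_{i+1}/c_i^2$; for faster growth we have only the general descent paths of Theorem 1. Theorem 3(ii) needs rapidly decreasing tolerances, and we do not know whether Algorithm A1 itself can fail when, for example, $\gamma_i=(i+1)^{-2}$.

## Appendix 1. Newton Trajectories at Quadratic Growth

We prove Theorem 2. For $x=(u,y)\in\mathbb R^2\times\mathbb R$, put
$$f_0(u)=(u_1^2-1)^2+(u_2+u_1/4)^2,\qquad h=y\,\varphi(u),\qquad f=f_0(u)-mu_1h.$$
The number $m>1$ and the positive even polynomial $\varphi$ will be chosen below.

The feasible set is $\{y=0\}$, and $\partial h/\partial y>0$ everywhere. Let $u^*=(-1,1/4)$. The points $(\pm u^*,0)$ are strong local minimizers, with multipliers $\mp m$. The only other Kuhn–Tucker point is the origin, where $\nabla^2f_0$ is indefinite. Thus Assumptions 1–3 hold. We have
$$F=f_0(u)+(\psi-mu_1)h+\tfrac c2h^2\ \ge\ f_0(u)-\frac{(\psi-mu_1)^2}{2c}. \tag{7}$$
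This function has bounded level sets in $x$ and is invariant under $(x,\psi)\mapsto(-x,-\psi)$.

**The limiting function.** Let $u^\circ=(-2,1/4)$ and $p(u)=(9-\|u-u^\circ\|^2)/2$, so that $p(u^*)=4$. Where $p>0$, define
$$E(u,Y)=f_0(u)+\frac{Y^2}{2p(u)}.$$
With $\sigma=Y/p(u)$, its gradient is
$$\nabla E=\big(\nabla f_0(u)+\tfrac12\sigma^2(u-u^\circ),\ \sigma\big), \tag{8}$$
and its Hessian form in the direction $(d,D)$ is
$$\big\langle d,(\nabla^2f_0+\tfrac12\sigma^2I)d\big\rangle+\frac{(D-\sigma\langle\nabla p,d\rangle)^2}{p}. \tag{9}$$
Let $N=-(\nabla^2E)^{-1}\nabla E$ and $\mathcal I=[m\sqrt{\kappa_1}/4,\ 2m\sqrt{\kappa_2}]$.

**Lemma A1:** If $m$ is large, there is a compact set $\Gamma\subset\{p>0,\ u_2\ge1/5\}$ with the following properties.

(i) On $\Gamma$, the matrix $\nabla^2E-\operatorname{diag}(1,1,0)$ is positive definite, $|\partial E/\partial Y|\ge2$, and the $u$-component of $N$ has norm at least $1/2$.

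(ii) If $|\Lambda|\in\mathcal I$, the trajectory of $N$ from $(u^*,4\Lambda)$ remains in $\Gamma$ up to a time $T\le\log4$ at which $u_1\ge0.86$ and $E\le1/2$.

**Proof:** For $0\le t\le\log4$, consider the equation
$$u+\frac{2e^{2t}}{\Lambda^2}\nabla f_0(u)=u^\circ+(e^t,0). \tag{10}$$
For large $|\Lambda|$, the implicit function theorem gives a solution $u(t)$ with $u(0)=u^*$. It depends continuously on $\Lambda$ and tends to $u^\circ+(e^t,0)$ in $C^1$ as $|\Lambda|\to\infty$. Put $\sigma(t)=\Lambda e^{-t}$. Take $m$ so large that, for $|\Lambda|\in\mathcal I$,
$$\|u(t)-u^\circ-(e^t,0)\|\le0.05,\qquad\|u'(t)\|\ge\tfrac12,$$
$$|\sigma(t)|\ge2,\qquad\nabla^2f_0(u(t))+\tfrac12\sigma(t)^2I\succeq2I.$$

Put $w(t)=(u(t),\sigma(t)p(u(t)))$. Where $p(u(t))>0$, equations (8) and (10) give $\nabla E(w(t))=e^{-t}\nabla E(w(0))$. Differentiating gives $w'=N(w)$.

Choose $p_1\in(0,0.1]$ with $p_1\Lambda^2\le0.2$ whenever $|\Lambda|\in\mathcal I$. Let $\Gamma$ consist of all the points $w(t)$ with $p(u(t))\ge p_1$. This set is compact, and (i) follows from (8) and (9).

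Since $p(u(\log4))<0$, there is a first time $T$ at which $p(u(T))=p_1$. Then $\|u(T)-u^\circ\|\in[2.96,3]$, so $u_1(T)\in[0.86,1.1]$ and $u_2(T)\in[0.2,0.3]$. It follows that $f_0(u(T))<0.4$. The other term of $E$ is $\sigma^2p_1/2\le0.1$. □

**Proof of Theorem 2:** Fix $m$ and $\Gamma$ as in the lemma. Let $\mathcal N$ be a small compact neighborhood of $\Gamma$, and let $Q\subset\{p>0,\ u_2>0\}$ be its projection on the $u$-plane.

The sets $Q$ and $-Q$ are disjoint, so there is a smooth even function equal to $p^{-1/4}$ near $Q$. Approximate it in $C^2$ on a large ball by an even polynomial, square that polynomial, and add a small positive constant. This gives a positive even polynomial $\varphi$, as close as we wish to $p^{-1/2}$ in $C^2$ on $Q$.

In the variables $(u,Y)$ with $Y=\sqrt c\,y$, the function $F$ becomes
$$\tilde F=f_0(u)+\tfrac12Y^2\varphi(u)^2+c^{-1/2}(\psi-mu_1)Y\varphi(u).$$
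Let $\delta>0$ be small in terms of $E$, $\Gamma$ and $\mathcal N$. Choose $\varphi$, and then $\varepsilon\le\min\{\delta,\kappa_1/2\}$, so that $\|\tilde F-E\|_{C^2(\mathcal N)}\le\delta$ whenever $c\ge1/\varepsilon$ and $|\psi|\le2m$. We may also require $0.4\le\varphi\le1$ within distance $\delta$ of $\pm u^*$. We shall decrease $\varepsilon$ further with $\varphi$ fixed. Note that $c_{i+1}\ge2c_i$.

Consider the following condition on $(x,\psi,c)$:
$$\|u-u^*\|<\delta,\qquad\sqrt c\,|y|/4\in\mathcal I,\qquad|\psi+m|<\delta. \tag{11}$$
We show that if $(x_{i-1},\psi_i,c_i)$ satisfies (11), then so does $(-x_i,-\psi_{i+1},c_{i+1})$.

*The chain crosses the barrier.* By Lemma A1(i) and compactness, $\nabla^2\tilde F\succeq\operatorname{diag}(1,1,\tau)$ on $\mathcal N$ for a fixed $\tau>0$. In the original variables this gives $\nabla^2F_i\succeq I$ once $c_i\tau\ge1$. Also $\|\nabla F_i\|\ge\sqrt{c_i}>\gamma_i$ there. The chain therefore cannot stop in $\mathcal N$, and each of its steps from $\mathcal N$ is a multiple of the Newton step.

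Newton directions are invariant under linear changes of variables. In the variables $(u,Y)$, these steps read
$$w_{j+1}=w_j+\nu_j\tilde N(w_j),\qquad\tilde N=N+O(\delta).$$
The $u$-component of $\tilde N$ has norm at least $1/4$, so $0<\nu_j\le4\rho_i\le4\delta$.

Let $w(t)$ be the trajectory of Lemma A1 with the same initial $Y$, and put $t_j=\sum_{k<j}\nu_k$. While $w_j\in\mathcal N$ and $t_{j+1}\le T$, the errors $a_j=\|w_j-w(t_j)\|$ satisfy
$$a_0\le\delta,\qquad a_{j+1}\le(1+C\nu_j)a_j+C\delta\nu_j,$$
with $C$ independent of $\delta$. Hence $a_j=O(\delta)$. For small $\delta$, induction shows that $w_j\in\mathcal N$ as long as $t_j\le T$. The chain is finite and cannot stop there, so it contains a point with $T-4\delta\le t_j\le T$. At that point $u_1>1/2$ and $F_i<3/4$.

*The chain cannot return.* On the strip $|u_1|\le1/4$ we have $f_0\ge(15/16)^2$. By (7), $F_i>3/4$ on the strip if $\varepsilon$ is small. The rest of the chain can neither enter the strip nor step over it. Thus $x_i=(u,y)$ has $u_1>1/4$. By (7) again, $u$ lies in a fixed compact set.

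*The chain ends near the other minimizer.* At $x_i$,
$$\frac{\partial F_i}{\partial y}=(\psi_{i+1}-mu_1)\varphi(u),$$
$$\nabla_uF_i=\nabla f_0(u)-(mh,0)+(\psi_{i+1}-mu_1)\,y\,\nabla\varphi(u).$$
The first equation and (4a) give $\psi_{i+1}-mu_1=O(\gamma_i)$. Hence $h=(\psi_{i+1}-\psi_i)/c_i$ and $y$ are $O(1/c_i)$. The second equation then gives $\nabla f_0(u)=O(\gamma_i+1/c_i)$. The only critical point of $f_0$ with $u_1\ge1/4$ is $-u^*$, and it is nondegenerate. Consequently
$$\|u+u^*\|+|y|+|\psi_{i+1}-m|=O(\gamma_i+1/c_i). \tag{12}$$

For small $\varepsilon$, the left side is less than $\delta$. Then $c_i|h(x_i)|=|\psi_{i+1}-\psi_i|\in[m,3m]$, and
$$\frac{\sqrt{c_{i+1}}\,|y|}{4}=\frac{\sqrt{c_{i+1}}}{c_i}\cdot\frac{c_i|h(x_i)|}{4\varphi(u)}\in\mathcal I.$$
This proves the induction step. By symmetry the iterates alternate, and by (12) the two subsequences converge to $(\mp u^*,0)$. For $c=c_0$, condition (11) holds on a nonempty open set of starting pairs. □

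## Appendix 2. An Example for the Second Order Algorithm

We prove Theorem 3(ii). Algorithm A1 of [P2] has constants $\alpha,\beta,\varepsilon_0\in(0,1)$. For equality constraints, at a point $z$ where $F_i$ has gradient $\zeta$ and positive definite Hessian $H$, it acts as follows.

- It stops if $\|\zeta\|\le\gamma_i$.
- Otherwise, if $H\succeq\varepsilon_0I$, it takes $d=-H^{-1}\zeta$ and $\nu_0=1$.
- Otherwise it takes $d=-\zeta$, and $\nu_0$ is the largest of $1,\beta,\beta^2,\dots$ not exceeding $\|\zeta\|^2/\langle\zeta,H\zeta\rangle$.

It then moves to $z+\nu d$, where $\nu$ is the largest of $\nu_0,\nu_0\beta,\dots$ satisfying
$$\nu\|d\|\le\rho_i,\qquad F_i(z+\nu d)-F_i(z)\le\alpha\big(\nu\langle\zeta,d\rangle+\tfrac12\nu^2\langle d,Hd\rangle\big). \tag{13}$$
Only points with positive definite Hessian will occur.

**The problem.** Put $c=c_0$, $b=\sqrt{(1-r)/c}$ and $y_i=\eta r^i$, so that $\gamma_i\le y_i^3$. We require
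$$2\eta^3<\varepsilon_0,\qquad2\eta\le r,\qquad17\eta\le(1-\alpha)/8,\qquad\eta\le b.$$

For $i\ge1$, consider
$$n_i(\delta)=\frac{\log\big(1+(2+\gamma_{i-1})\delta/\gamma_i\big)}{-\log(1-\delta)},\qquad\gamma_i\le\delta\le2\gamma_i.$$
As $\eta\to0$, the values of $\gamma_in_i$ at the two ends tend to $\log3$ and $\frac12\log5$, uniformly in $i$ and in the admissible tolerances. For small $\eta$ there is therefore a $\delta_i\in[\gamma_i,2\gamma_i]$ at which $n_i$ is a positive integer $k_i$. Put $\delta_0=\gamma_0$ and $D_i=\gamma_i/\delta_i\in[1/2,1]$. Then
$$(1-\delta_i)^{k_i}(2+\gamma_{i-1}+D_i)=D_i,\qquad i\ge1. \tag{14}$$

Let $\chi$ be smooth, supported in $[3/4,5/4]$, and equal to 1 near 1. Define
$$\phi_i(s)=\frac{\delta_i}{2}\big(s-(-1)^i(1+D_i)\big)^2,\qquad P(s,y)=\sum_{i\ge0}\chi(y/y_i)\,\phi_i(s).$$
The terms have disjoint supports because $r\le1/2$. For bounded $s$, the derivatives of order $k\le3$ of the $i$-th term are $O(y_i^{3-k})$. Hence $P$ has locally Lipschitz second derivatives, and it vanishes with its first two derivatives on $y=0$.

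For $x=(s,v,y)$, put
$$h(x)=(v+s^2-1,\ by),\qquad f(x)=\tfrac12v^2+\tfrac12y^2+P(s,y)-\tfrac c2\|h(x)\|^2.$$
As in Theorem 3(i), Assumptions 1–3 hold and $(\pm1,0,0)$ are strong local minimizers. At both of them $\hat H(c)=\operatorname{diag}(0,1,1)$, so $c$ is critical.

**The iterates.** Start from $x_{-1}=(1,0,y_0)$ and $\psi_0=(0,-y_0/b)$. We claim that
$$x_i=((-1)^i,0,y_i),\qquad\psi_i=(0,-y_i/b),\qquad c_i=c. \tag{15}$$
If (15) holds at $i$, then $\psi_i+ch(x_i)=(0,-y_{i+1}/b)\in S$ and
$$c^2\|h(x_i)\|^2=c(1-r)\eta^2r^{2i}\le\theta^i\le\xi_i.$$
So the next multiplier and penalty are as claimed, and it remains to compute $x_i$. Up to a constant,
$$F_i=\tfrac12v^2+\tfrac12(y-y_i)^2+P(s,y).$$
For $i=0$, the starting point has gradient norm $\gamma_0$ and positive definite Hessian, so Algorithm A1 returns it.

Let $i\ge1$, and put $\Delta=y_{i-1}-y_i\ge y_{i-1}/2$. At $x_{i-1}$,
$$\zeta=((-1)^i\gamma_{i-1},0,\Delta),\qquad H=\operatorname{diag}(\delta_{i-1},1,1).$$
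Since $\|\zeta\|>\gamma_i$ and $0<\delta_{i-1}<\varepsilon_0$, the algorithm takes $d=-\zeta$ and $\nu_0=1$.

The unit step has length at most $2y_{i-1}\le\rho_i$ and leads to $((-1)^{i-1}(1+\gamma_{i-1}),0,y_i)$. The change in $F_i$ is at most $-\Delta^2/2+16y_{i-1}^3$. The right side of the decrease test in (13) is at least $-\alpha\Delta^2/2-y_{i-1}^3$. Since $17y_{i-1}^3\le(1-\alpha)\Delta^2/2$, the unit step is accepted.

From then on, $\zeta=(\phi_i'(s),0,0)$ and $H=\operatorname{diag}(\delta_i,1,1)$. Again $d=-\zeta$ and $\nu_0=1$. Each unit step has length at most $4\delta_i\le\rho_i$, and it passes the decrease test because $F_i$ is quadratic along it.

The distance from $s$ to the minimizer of $\phi_i$ starts at $2+\gamma_{i-1}+D_i$ and is multiplied by $1-\delta_i$ at each step. The algorithm stops as soon as this distance is at most $D_i$. By (14), it stops after $k_i$ of these steps, exactly at $s=(-1)^i$. This proves (15). □
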